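\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\FW}{FW}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf LogSpecT on Random Graphs: Exact Recovery and a Square-Root Degree Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The model \textit{LogSpecT} learns a graph from stationary signals by minimizing an $\ell_1$-norm plus a log barrier over the adjacency matrices that commute with the covariance. This objective depends only on the node degrees, so it is unclear why it should select the true graph. We determine when it does on random bipartite graphs with $N$ nodes per side and mean degree $d\ge N^{\tau}$, for any fixed $\tau>0$. Here the feasible set has dimension $N^{1-o(1)}$. If $d\le N^{1/2-\tau}$, then with high probability the unique optimal solution is the true graph, up to scale. If $N^{1/2+\tau}\le d\le N/2$, then a complete bipartite graph with nearly equal weights is feasible and has a smaller objective value. The classical model \textit{SpecT} fails on both sides of this threshold. The recovery result also holds for Erd\H{o}s--R\'enyi graphs. It follows from an asymptotic identity: on the feasible set, the gradient of the objective at the true graph acts as a penalty of $d^{-2}$ per unit of weight on false edges. The proofs rest on a cancellation estimate for integrals of resolvent entries.
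\end{abstract}

\section{Introduction}

Graph learning seeks the topology of a network from data observed on its nodes. When the data are stationary on the graph, their covariance commutes with the adjacency matrix, and one may search among all adjacency matrices with this property. The model SpecT of Segarra, Marques, Mateos and Ribeiro \cite{SMMR} picks the one of least $\ell_1$-norm after fixing the degree of the first node. Liu, Zhu and So \cite{LZS} showed that this normalization can make the finite-sample model infeasible. They replaced it by a log barrier on the degrees and obtained LogSpecT.

The barrier was introduced for the sake of feasibility, but it also improves accuracy. In the experiments of \cite{LZS}, LogSpecT does much better than SpecT on Barab\'asi--Albert trees. Trees are bipartite, and every odd power of a bipartite adjacency matrix is feasible. On such graphs the objective therefore has a real choice to make.

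It is puzzling that it chooses well. The $\ell_1$-norm of a nonnegative matrix is the sum of its degrees, so the objective of LogSpecT sees nothing but the degree vector. Once the scale is optimized, the model maximizes the ratio of the geometric mean of the degrees to their arithmetic mean. It rewards regularity, and it gives a perfect matching and a complete graph the same score. This leads to the following question:
\begin{center}
\textit{When is the true graph the most regular of all graphs that share its eigenvectors?}
\end{center}

\subsection{Contributions}

Firstly, we prove that LogSpecT exactly recovers Erd\H{o}s--R\'enyi graphs and random bipartite graphs of mean degree $N^\tau\le d\le N^{1/2-\tau}$ (Theorem \ref{thm:rec}). We also identify the mechanism. To first order, the objective charges $(1+o(1))d^{-2}$ for each unit of weight placed on a false edge, uniformly over the feasible set.

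Secondly, we show that the exponent $1/2$ is sharp for bipartite graphs (Theorem \ref{thm:fail}), and that SpecT fails on them for all $N^\tau\le d\le N/2$ (Theorem \ref{thm:spect}). The two models are thus separated even when the covariance is known exactly.

Finally, all three theorems come from one estimate for sparse random matrices (Proposition \ref{prop:cancel}). It gives square-root cancellation when products of resolvent entries are integrated across the spectrum, at a scale just above the eigenvalue spacing.

\subsection{Related Work}

The guarantees of \cite{LZS} compare the finite-sample model with the ideal one, and that paper leaves open whether the ideal model returns the true graph. For SpecT, \cite[Proposition 1 and Theorem 1]{SMMR} give deterministic sufficient conditions, which are tested numerically on small random graphs. Related conditions and finite-sample bounds appear in \cite{NWM}. De Castro, Espinasse and Rochet \cite{DER} study identifiability from eigenspaces for generic weights, with a set of absent edges known in advance. Our graphs are unweighted, and neither the absent edges nor the bipartition are supplied. The log barrier entered graph learning in \cite{Kal}. We know of no earlier exact recovery theorem or recovery threshold for LogSpecT on random graphs.

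Our dual certificate resembles the similarity matrix of Fan, Mao, Wu and Xu \cite{FMWX} for graph matching, which is also analyzed through resolvents. Their spectral bandwidth is inverse polylogarithmic, whereas ours is close to $1/N$. Local laws for sparse matrices go back to \cite{EKYY}. See \cite{He} for the bipartite entrywise law and \cite{HHW,HK} for isotropic laws. We reprove the version that we need, because it must hold after some entries have been modified. The idea of expanding repeatedly in an index that occurs an odd number of times is taken from \cite{SX,HHW}. We combine it with a martingale argument that exploits the integration over the spectrum.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|X\|_{1,1}=\sum_{i,j}|X_{ij}|$, and $\circ$ for the entrywise product. Powers of vectors are entrywise, $e_x$ is a coordinate vector, and $c,C$ are positive constants. All limits are taken as $N\to\infty$. An event holds \emph{with high probability} if its probability is $1-o(1)$, and \emph{with overwhelming probability} if it is $1-O(N^{-D})$ for every $D$. We write $X\prec\Lambda$ or $X=\Op(\Lambda)$ if, for every fixed $a>0$, we have $|X|\le N^a\Lambda$ with overwhelming probability, uniformly in all indices. For vectors and matrices this is meant entrywise.

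\section{Preliminaries}

Let $A$ be the adjacency matrix of a graph on $V=[m]$, with degrees $d_i>0$ and average degree $\bar d$. Passing white noise through a filter $h(A)$ gives a stationary signal with covariance $C_\infty=h(A)^2$. Let $\mathcal S=\{S=S^\top:\ S\ge0,\ \diag(S)=0\}$, where the inequality is entrywise. For $\alpha>0$, the two models are
\begin{align}
&\min_{S\in\mathcal S}\ \|S\|_{1,1}\quad\text{s.t.}\quad SC_\infty=C_\infty S,\ \ (S\one)_1=1,\tag{SpecT}\\
&\min_{S\in\mathcal S}\ f(S)\coloneqq\|S\|_{1,1}-\alpha\one^\top\log(S\one)\quad\text{s.t.}\quad SC_\infty=C_\infty S.\tag{LogSpecT}
\end{align}
The feasible set of LogSpecT always contains the cone $\mathcal K=\{S\in\mathcal S: SA=AS\}$. We call the filter \emph{separating} if $h^2$ is injective on the spectrum of $A$. In that case the feasible set equals $\mathcal K$. The filters $\exp(tA)$ with $t\ne0$ are separating.

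Among the multiples of $A$, the unique minimizer of $f$ is $S^\star=\alpha A/\bar d$. The gradient of $f$ with respect to the degree vector at $S^\star$ is
\[
w=(1-\bar d/d_i)_{i\in V}.
\]
Since $w^\top A\one=0$, convexity gives
\begin{equation}\label{eq:convex}
f(S)\ge f(S^\star)+w^\top S\one\qquad\text{for all }S\in\mathcal S.
\end{equation}
The \emph{false weight} of $S$ is $\FW(S)=\sum_{i,j:\,A_{ij}=0}S_{ij}$.

We consider two random graphs. In $\mathbb G(N,p)$ there is one side $V_1=V$, with $m=N$, and all pairs of distinct nodes are \emph{admissible}. In $\mathbb B(N,p)$ there are two sides $V_1\ni1$ and $V_2$ of size $N$, with $m=2N$, and the admissible pairs are those that join the sides. Each admissible pair is an edge independently with probability $p$. We put $d=Np$ and fix $\tau\in(0,1/4)$.

\section{Recovery Threshold of LogSpecT}

\begin{theorem}\label{thm:rec}
Let $A\sim\mathbb G(N,p)$ or $A\sim\mathbb B(N,p)$ with $N^\tau\le d\le N^{1/2-\tau}$. With high probability, uniformly over $S\in\mathcal K$,
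\[
w^\top S\one=\frac{1+o(1)}{d^2}\,\FW(S)\qquad\text{and}\qquad \min_t\|S-tA\|_{1,1}=(1+o(1))\FW(S).
\]
On this event, $S^\star$ is the unique optimal solution of LogSpecT for every separating filter and every $\alpha>0$.
\end{theorem}

The next two results hold for every filter.

\begin{theorem}\label{thm:fail}
Let $A\sim\mathbb B(N,p)$ with $N^{1/2+\tau}\le d\le N/2$. With high probability there is $S\in\mathcal K$ such that $S_{ij}=(1+o(1))\alpha/N$ uniformly over admissible pairs and $f(S)<f(S^\star)$. In particular, no multiple of $A$ solves LogSpecT.
\end{theorem}

\begin{theorem}\label{thm:spect}
Let $A\sim\mathbb B(N,p)$ with $N^{\tau}\le d\le N/2$. With high probability, no multiple of $A$ solves SpecT.
\end{theorem}

\begin{remark}\label{rem:dim}
For $\mathbb B(N,p)$ the cone $\mathcal K$ has dimension at least $N^{1-o(1)}$ (see Appendix \ref{app:fail}). Recovery is therefore due to the objective, and not to the constraints alone.
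\end{remark}

\begin{remark}
The threshold can be understood as follows. Expand $w^\top S\one$ in the eigenvectors of $A$. The Perron vector slightly exaggerates the degree fluctuations, and this costs $d^{-2}$ per unit of false weight. The remaining eigenvectors contribute noise of size about $d^{-1}N^{-1/2}$. The two are equal at $d=\sqrt N$.
\end{remark}

\begin{remark}
The finite-sample model rLogSpecT uses the constraint $\|SC_n-C_nS\|_F\le\delta_n$, where $C_n$ is the sample covariance. By \cite[Corollary 4.4]{LZS}, its solutions approach the solution set of LogSpecT if $2\rho\|C_n-C_\infty\|\le\delta_n\to0$, for an explicit $\rho$ independent of $n$. For a graph and a filter covered by Theorem \ref{thm:rec}, they therefore converge to $S^\star$. Thresholding at half the largest weight then returns $A$ for all large $n$.
\end{remark}

\section{Resolvent Estimates}\label{sec:tools}

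From now on $N^\tau\le d\le N/2$. Set
\[
q=\sqrt{d(1-p)},\quad \theta=d/q,\quad \varepsilon=\tau/100,\quad \eta=N^{-1+\varepsilon},\quad \nu=N^{-\varepsilon/5}.
\]
Both $q$ and $\theta$ are of order $\sqrt d$, and $cN^{50\varepsilon}\le q\le\theta\le\sqrt N$. Let $U$ have the columns $u_s=N^{-1/2}\one_{V_s}$, one for each side. Let $\sigma=1$ for $\mathbb G$ and $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ for $\mathbb B$. Define
\[
H=(A-\E A)/q,\qquad \zeta=H\one,\qquad M=H+\theta U\sigma U^\top .
\]
Then $M=(A+pI)/q$ for $\mathbb G$ and $M=A/q$ for $\mathbb B$. In both cases $M\one=\theta\one+\zeta$. For $\mathbb B$, let $\Sigma$ be the diagonal matrix equal to $1$ on $V_1$ and $-1$ on $V_2$, so that $\Sigma A\Sigma=-A$.

Unless stated otherwise, $z=E+\mathrm i\eta$, and integrals and $L^2$-norms are over $E\in[-4,4]$. Put
\[
G=(H-z)^{-1},\quad R=(M-z)^{-1},\quad K=U^\top GU,\quad W=(K+\sigma/\theta)^{-1}.
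\]
The Woodbury identity gives
\begin{equation}\label{eq:wood}
R=G-GUWU^\top G,\qquad \theta RU=GUW\sigma,\qquad \theta^2U^\top RU=\theta\sigma-\sigma W\sigma .
\end{equation}
Let $\mu(z)$ be the Stieltjes transform of the semicircle law, that is, the root of $\mu^2+z\mu+1=0$ with $\im\mu>0$. Note that $c\le|\mu|\le1$ and $\int\im\mu=\pi+O(\eta)$.

\begin{lemma}[Local law]\label{lem:local}
With overwhelming probability $\|H\|\le3$. For deterministic real unit vectors $a,b$, we have $a^\top Gb=\mu\,a^\top b+\Op(\nu)$ uniformly in $E$. Simultaneously for all functions $\Theta(E)$ and all vectors $y$,
\begin{equation}\label{eq:L2}
\Big\|\int\Theta\,Gy\Big\|\prec\|\Theta\|_\infty\|y\|,\qquad \Big\|\int\Theta\,Ga\Big\|\prec\|\Theta\|_{L^2},\qquad \|a^\top Gy\|_{L^2}\prec\|y\|.
\end{equation}
\end{lemma}

By \eqref{eq:wood}, it follows that $W=\mu^{-1}I+\Op(\nu)$ and $R=\mu I+\Op(\nu)$, and that the last bound in \eqref{eq:L2} holds for $R$ too. By Weyl's inequality, $M$ has a simple top eigenvalue $\lambda=\theta+O(1)$. Let $v\ge0$ be its eigenvector, normalized by $\|v\|^2=m$. For $\mathbb B$ there is also the eigenvalue $-\lambda$, with eigenvector $v_-=\Sigma v$. All other eigenvalues lie in $[-3,3]$.

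\begin{lemma}[Perron vector]\label{lem:perron}
We have $\zeta\prec1$, $\ip{\zeta}{\one}\prec\sqrt N$, and
\begin{equation}\label{eq:w}
w=\zeta/\theta-\zeta^2/\theta^2+\zeta^3/\theta^3+\Op(\theta^{-4}+N^{-1/2}\theta^{-1}).
\end{equation}
Both $v$ and $A\one/\bar d$ equal $\one+\zeta/\theta+\Op(\theta^{-2})$, and
\[
\ip vw=m\theta^{-4}\big(1+\Op(q^{-1}+\sqrt p)\big).
\]
For $\mathbb B$, we also have $\ip{v_-}{\one}\prec m\theta^{-2}$ and $\ip{v_-}{w}\prec m\theta^{-3}$.
\end{lemma}

\begin{lemma}[Mean squares]\label{lem:square}
{\rm(i)} Let $u$ be a deterministic unit vector in the range of $U$, and let $\Theta$ be deterministic and bounded. For every node $x$,
\[
m\eta\int\Theta\,|\theta(Ru)_x|^2=\int\Theta\im\mu+\Op(\nu).
\]
{\rm(ii)} For $\mathbb B$, with high probability $\int|W_{12}|^2\ge cN^{-\varepsilon}$.
\end{lemma}

Integrals in which some node is unpaired are much smaller than these.

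\begin{definition}\label{def:obs}
An \emph{atom} is an entry $G_{xy}$, $(GU)_{xs}$ or $W_{st}$, or its conjugate. A \emph{special atom} is an entry $(G\chi)_x$ or $(U^\top G\chi)_s$, or its conjugate, where $\chi$ is one of the vectors $\chi_k=m^{-1/2}\zeta^k$, $k=2,3$. Here $x,y$ are nodes and $s,t$ are sides. An \emph{observable} $X$ is a sum of boundedly many terms $\int\Theta\Phi$, where $\Theta$ is deterministic and bounded, and $\Phi$ is a product of boundedly many atoms and at most one special atom. The set $\odd(X)$ of nodes that occur an odd number of times as indices in $\Phi$ is required to be the same in all terms.

A \emph{two-point family} consists of real observables $X_{ij}=X_{ji}$, $i\ne j$, with $\odd(X_{ij})=\{i,j\}$, given by a single formula in which no other node occurs.
\end{definition}

Let $\partial_{ab}$ be the derivative in $H_{ab}=H_{ba}$, with $\chi_2,\chi_3$ held fixed. With $D=e_ae_b^\top+e_be_a^\top$, we have $\partial_{ab}G=-GDG$ and $\partial_{ab}W=WU^\top GDGUW$. Hence $\partial_{ab}X$ is an observable with odd set $\odd(X)\triangle\{a,b\}$. By Lemma \ref{lem:local}, every observable is $\Op(1)$.

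\begin{proposition}[Cancellation]\label{prop:cancel}
\begin{enumerate}
\item[\rm(i)] If $|\odd(X)|$ is odd, then $X\prec N^{-1/2}$.
\item[\rm(ii)] For a two-point family, there is a real random variable $r\prec q^{-1}$ such that $X_{ij}-rA_{ij}\prec N^{-1/2}+q^{-2}$ for all $i\ne j$.
\item[\rm(iii)] If in addition $\partial_{il}\partial_{jl}X_{ij}\prec\kappa$ for all distinct $i,j,l$ and a deterministic $\kappa$, then
\[
(1-A_{ij})X_{ij}\prec N^{-1/2}+q^{-3}+\kappa q^{-2}.
\]
\end{enumerate}
\end{proposition}

\section{Conclusion}

On random graphs with $N^\tau\le d\le N^{1/2-\tau}$, the log barrier acts as a sparsity penalty, although it sees only the degrees. For bipartite graphs this effect ends at mean degree $N^{1/2+o(1)}$, and the normalization used by SpecT does not produce it.

Several cases remain open. Our method needs degrees that grow polynomially, so it does not cover the trees in the experiments of \cite{LZS}. Above the threshold we show that the true graph is not optimal, but we do not describe the optimal solution or the result of thresholding it. We also make no claim about $\mathbb G(N,p)$ with $d>\sqrt N$, where the zero-diagonal constraint may already determine the graph.

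\appendix
\section*{\LARGE Appendix}

Appendices \ref{app:rec} and \ref{app:fail} deduce the theorems from Section \ref{sec:tools}. The remaining appendices prove the results of that section.

\section{Proof of Theorem \ref{thm:rec}}\label{app:rec}

For $S\in\mathcal K$, put $\Delta=S-tA$ with $t=\ip SA/\ip AA$. Then $\Delta$ is symmetric, has zero diagonal and commutes with $A$. Moreover,
\[
\ip\Delta A=0,\qquad \one^\top\Delta\one=\FW(S),\qquad w^\top\Delta\one=w^\top S\one .
\]
None of the events below depends on $S$. We may assume that all degrees are $(1+o(1))d$.

\subsection{The weights on true edges}

We first show that
\begin{equation}\label{eq:rigid}
\|\Delta\circ A\|_{1,1}\le N^{-\tau/2}\|\Delta\|_{1,1}.
\end{equation}
Let $L$ be the largest number of paths of length three between two distinct nodes. Given the neighborhoods of the two nodes, this number is dominated by twice a $\mathrm{Bin}(\lceil4d^2\rceil,p)$ variable. Hence $L\prec1+d^2p$. For a path $i\sim j\sim k$, the $(i,k)$ entry of $A\Delta=\Delta A$ reads
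\[
\Delta_{jk}-\Delta_{ij}=\sum_{l\sim k,\ l\ne j}\Delta_{il}-\sum_{l\sim i,\ l\neq j}\Delta_{lk}.
\]
Each nonzero term on the right joins the ends of a path of length three. Let $a_j$ be the mean of $\Delta$ over the edges at $j$. Summing over all paths $i\sim j\sim k$ gives
\[
\Xi\coloneqq\sum_j\sum_{i\sim j}|\Delta_{ij}-a_j|\le\frac{CL}{d}\|\Delta\|_{1,1}\prec N^{-\tau}\|\Delta\|_{1,1}.
\]
By the triangle inequality, the sum of $|a_i-a_j|$ over the edges is at most $\Xi$. The second largest eigenvalue of $A$ is at most $3q$, so the Laplacian has spectral gap at least $d/2$. Thus at least $d|T|/4$ edges leave any set $T$ with $|T|\le m/2$. Applying this to the level sets of $(a_j)$ gives $d\sum_j|a_j-a|\le4\Xi$, where $a$ is a median. Therefore $\|\Delta\circ A-aA\|_{1,1}\le C\Xi$. As $\ip\Delta A=0$, this forces $\|aA\|_{1,1}\le C\Xi$, and \eqref{eq:rigid} follows.

Since $\|\Delta\|_{1,1}=\FW(S)+\|\Delta\circ A\|_{1,1}$, we obtain $\|\Delta\|_{1,1}=(1+o(1))\FW(S)$. This proves the second assertion of the theorem.

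\subsection{The certificate}

Let $Y$ be the symmetric part of $\frac\eta\pi\re\int(Rw)(R\one)^*$, and let $\omega(x)=\frac\eta\pi\int|x-z|^{-2}$. Since $\Delta$ commutes with $R$, we have $\ip\Delta Y=\one^\top\Delta\,\omega(M)w$. Hence
\begin{equation}\label{eq:split}
w^\top S\one=\ip\Delta Y+\one^\top\Delta\,(I-\omega(M))w .
\end{equation}

We show that the first term is negligible. Put $\phi=\theta R\one/\sqrt m$. From $R\zeta=\one+(z-\theta)R\one$ and \eqref{eq:w},
\[
\frac{\theta}{\sqrt m}Rw=-\phi+\frac1\theta\Big(z\phi-R\chi_2+\frac1\theta R\chi_3\Big)+\frac{\one}{\sqrt m}+Ry,\qquad \|y\|\prec q^{-3}+N^{-1/2}.
\]
By \eqref{eq:wood} and \eqref{eq:L2}, it follows for $i\ne j$ that
\begin{equation}\label{eq:Y}
Y_{ij}=\frac{m\eta}{\pi\theta^2}\Big(-X_{ij}+\theta^{-1}X'_{ij}+\Op(q^{-3}+N^{-1/2})\Big),\qquad X_{ij}=\re\int\phi_i\bar\phi_j,
\end{equation}
where $X$ and $X'$ are two-point families.

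Let $i,j,l$ be distinct. We have $\partial_{ab}\phi_x=-R_{xa}\phi_b-R_{xb}\phi_a$. So each term of $\partial_{il}\partial_{jl}(\phi_i\bar\phi_j)$ is a product of some $\phi_a\bar\phi_b$ and two entries of $R$ or $\bar R$. The terms in which both entries are diagonal are
\[
R_{ii}R_{ll}|\phi_j|^2+R_{ii}\bar R_{jj}|\phi_l|^2+\bar R_{jj}\bar R_{ll}|\phi_i|^2 .
\]
Now use $R=\mu I+\Op(\nu)$, Lemma \ref{lem:square}(i) and the Cauchy--Schwarz inequality:
\[
m\eta\,\partial_{il}\partial_{jl}X_{ij}=\int(\mu^2+|\mu|^2+\bar\mu^2)\im\mu+\Op(\nu)=\int\im(\mu^3)+\Op(\nu).
\]
The integral of $\mu^3$ over all $E\in\mathbb R$ vanishes by Cauchy's theorem, and $\im(\mu^3)=O(\eta E^{-4})$ for $|E|\ge4$. The last display is therefore $\Op(\nu)$.

Apply Proposition \ref{prop:cancel} to $-X+X'/\theta$ with $\kappa=\nu N^{-\varepsilon}+q^{-1}$. Since $N^{-1/2}\le N^{-\tau}/d$, \eqref{eq:Y} yields a number $r$ such that
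\[
Y_{ij}\prec\nu d^{-2}\quad\text{if }A_{ij}=0,\ i\ne j,\qquad\qquad Y_{ij}-r\prec N^{\varepsilon}d^{-2}\quad\text{if }A_{ij}=1 .
\]
Together with \eqref{eq:rigid}, this gives $\ip\Delta Y=\ip{\Delta}{Y-rA}=o(d^{-2})\|\Delta\|_{1,1}$.

\subsection{The main term}

Expand the second term of \eqref{eq:split} in a common orthonormal eigenbasis of $M$ and $\Delta$. If $u$ is a basis vector whose $M$-eigenvalue $x$ lies in $[-3,3]$, then
\begin{equation}\label{eq:deloc}
u(i)^2\le\eta\im R_{ii}(x+\mathrm i\eta)\le C\eta .
\end{equation}
Thus $|u^\top\Delta u|\le C\eta\|\Delta\|_{1,1}$. Also $1-\omega(x)=O(\eta)$ and $u\perp v$. These eigenvectors contribute at most
\[
C\eta^2\|\Delta\|_{1,1}\|\one-v\|\,\|w\|\prec N^{-1+2\varepsilon}d^{-1}\|\Delta\|_{1,1},
\]
which is $o(d^{-2})\|\Delta\|_{1,1}$. By Lemma \ref{lem:perron}, the eigenvector $v_-$, if present, contributes $\Op(\theta^{-5})\|\Delta\|_{1,1}$. Since $\omega(\lambda)=O(\eta)$, the Perron vector contributes
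\[
(1-\omega(\lambda))\frac{\ip v\one\ip vw}{m^2}\,v^\top\Delta v=d^{-2}\big(\one^\top\Delta\one+o(1)\|\Delta\|_{1,1}\big).
\]
Hence $w^\top S\one=(1+o(1))d^{-2}\FW(S)$.

If $\FW(S)>0$, then $f(S)>f(S^\star)$ by \eqref{eq:convex}. If $\FW(S)=0$, then $S$ is a multiple of $A$, and $f(S)>f(S^\star)$ unless $S=S^\star$. \qed

\section{Proofs of Theorems \ref{thm:fail} and \ref{thm:spect}}\label{app:fail}

We work with $\mathbb B(N,p)$. Let $J=(vv^\top-v_-v_-^\top)/m$. This matrix commutes with $A$ and vanishes on inadmissible pairs. On admissible pairs, $J_{ij}=v_iv_j/N=(1+o(1))/N$. By Lemma \ref{lem:perron},
\begin{equation}\label{eq:J}
J\one-A\one/\bar d\prec\theta^{-2},\qquad w^\top J\one\prec m\theta^{-4}.
\end{equation}

Adding a small multiple of any odd polynomial in $A$ to $J$ keeps it in $\mathcal K$. So $\dim\mathcal K$ is at least the number of distinct positive eigenvalues of $A$. An eigenvalue $x\in[-3,3]$ of $M$ has multiplicity at most $\eta\im\tr R(x+\mathrm i\eta)\le CN^\varepsilon$. Since $\tau$ may be decreased, this proves Remark \ref{rem:dim}.

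For a possibly random function $\Theta\prec1$, define
\[
Q(\Theta)=\re\int\bar\Theta R^{\mathrm o},\qquad R^{\mathrm o}=\tfrac12(R-\Sigma R\Sigma).
\]
The matrix $R^{\mathrm o}$ agrees with $R$ on admissible pairs and vanishes elsewhere. Since $\Sigma A\Sigma=-A$, the symmetric matrix $Q(\Theta)$ commutes with $A$. By \eqref{eq:wood} and \eqref{eq:L2},
\begin{equation}\label{eq:Q1}
\|Q(\Theta)\one\|\prec\sqrt m/\theta .
\end{equation}
Put $\beta=N^{-1/2-\varepsilon}$.

\subsection{Proof of Theorem \ref{thm:fail}}

By scaling we may take $\alpha=1$. Let $Q=Q(W_{12})$. From \eqref{eq:wood},
\[
U^\top HRU=I+(z-\theta\sigma)U^\top RU=\theta^{-1}(z\sigma+W\sigma)+\Op(\theta^{-2}).
\]
As $Hu_s$ is supported on the side opposite to $V_s$,
\[
\zeta^\top R^{\mathrm o}\one=N\tr(U^\top HRU)=mW_{12}/\theta+\Op(m\theta^{-2}).
\]
We have $w-\zeta/\theta\prec\theta^{-2}$. So \eqref{eq:Q1} and Lemma \ref{lem:square}(ii) give, with high probability,
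\[
w^\top Q\one=\frac m{\theta^2}\Big(\int|W_{12}|^2+\Op(\theta^{-1})\Big)\ge cN^{-\varepsilon}\frac md .
\]
Since $d\ge\sqrt N$, Proposition \ref{prop:cancel}(ii) provides $r\prec q^{-1}$ with $Q-rA\prec N^{-1/2}$. Set
\[
S=(1-\beta r\bar d)J-\beta(Q-rA).
\]
Here $\beta r\bar d\prec N^{-\varepsilon}$ and $\beta(Q-rA)\prec N^{-1-\varepsilon}$. Hence $S\in\mathcal K$, and its admissible entries are $(1+o(1))/N$. Its degree vector differs from that of $S^\star$ by
\[
x=(1-\beta r\bar d)(J\one-A\one/\bar d)-\beta Q\one .
\]
All degrees of $S$ and $S^\star$ are $1+o(1)$. Taylor's theorem, \eqref{eq:J} and \eqref{eq:Q1} give
\[
f(S)-f(S^\star)\le w^\top x+\|x\|^2\le\frac md\Big(-cN^{-1/2-2\varepsilon}+\Op(d^{-1}+N^{-1})\Big).
\]
This is negative, because $d\ge N^{1/2+\tau}$. \qed

\subsection{Proof of Theorem \ref{thm:spect}}

Let $\Theta=\theta(Ru_2)_1$ and $Q=Q(\Theta)$. For admissible $ij$, the observable $Q_{ij}$ has odd set $\{1\}\triangle\{i,j\}$, of size one or three. So $Q\prec N^{-1/2}$ by Proposition \ref{prop:cancel}(i), and $S=J+\beta Q\in\mathcal K$. By Lemma \ref{lem:square}(i),
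\[
\beta(Q\one)_1=\beta\frac{\sqrt N}\theta\int|\Theta|^2\ge cN^{-2\varepsilon}\theta^{-1}.
\]
With \eqref{eq:J} and \eqref{eq:Q1}, we obtain
\[
(S\one)_1\ge d_1/\bar d+cN^{-2\varepsilon}\theta^{-1}-\Op(\theta^{-2}),\qquad \|S\|_{1,1}=m\big(1+\Op(\theta^{-2})\big).
\]
Thus $S/(S\one)_1$ is feasible for SpecT, and its objective value is less than $m\bar d/d_1$. The latter is the value of $A/d_1$, the only feasible multiple of $A$. \qed

\section{Probabilistic Tools}

Let $h$ have the law of an admissible entry of $H$. An \emph{ensemble} is a symmetric random matrix, again denoted by $H$, with independent entries on the admissible pairs and zeros elsewhere. A bounded number of admissible entries may be \emph{pinned} to zero. Each of the others, called \emph{free}, has the law of $h$ or of $h$ times an independent uniform sign. Free entries are centered, have variance $1/N$ and are bounded by $1/q$. The objects $\zeta,M,G,W$ and the observables are defined by the same formulas in every ensemble. Our bounds are uniform over ensembles with a given number of pinned entries.

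For $T\subseteq V$, let $\E_T$ be the expectation over the entries whose pair meets $T$. All functions below, and their derivatives, are deterministically bounded by powers of $N$. For $W$ this follows from the last identity in \eqref{eq:wood}. A bound $X\prec\Lambda$ with deterministic $\Lambda\ge N^{-C}$ is therefore equivalent to the corresponding bounds on all moments, and it passes to conditional expectations. Bounds for fixed $z$ hold simultaneously in $z$, by a net argument.

We use two standard facts. First, a symmetric $m\times m$ matrix with independent centered entries bounded by $1/q$, whose variances sum to at most one in each row, has norm at most $3$ except with probability $me^{-cq^2}$ \cite[Corollary 3.12 and Remark 3.13]{BvH}. Second, for at most $N$ free entries $h_l$ and coefficients independent of them, \cite[Lemma 3.8]{EKYY} gives
\begin{equation}\label{eq:LD}
\sum_la_lh_l\prec\frac{\max|a_l|}q+\frac{\|a\|}{\sqrt N},\qquad
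\sum_{k,l}h_kB_{kl}h_l-\frac{\tr B}N\prec\frac{\max|B_{kl}|}q+\frac{\|B\|_F}N .
\end{equation}

\begin{lemma}\label{lem:mart}
Let $X$ be a smooth function of $H$, and let $h_1,h_2,\dots$ be the free entries that meet $T$. Put $D_l=\sup_{|h_l|\le1/q}|\partial_l^2X|$ and $\gamma_l=|\partial_lX|+D_l/q$. If
\[
q^{-1}\max_l\gamma_l+\Big(\frac1N\sum_l\gamma_l^2\Big)^{1/2}\prec\Lambda
\]
for a deterministic $\Lambda\ge N^{-C}$, then $X-\E_TX\prec\Lambda$.
\end{lemma}

\begin{proof}
Let $\mathcal F_l$ be generated by $h_1,\dots,h_l$ and the entries that do not meet $T$. Let $\xi_l$ be the martingale differences of $X$. The variable $\tilde\gamma_l=|\partial_lX|_{h_l=0}+D_l/q$ is at most $2\gamma_l$ and does not depend on $h_l$. Taylor expansion at $h_l=0$ gives
\[
|\xi_l|\le(|h_l|+N^{-1/2})\,\E[\tilde\gamma_l\mid\mathcal F_{l-1}].
\]
So $\xi_l\prec\Lambda$ and $\E[|\xi_l|^2\mid\mathcal F_{l-1}]\le\frac4N\E[\tilde\gamma_l^2\mid\mathcal F_{l-1}]$. The claim follows from two inequalities in \cite{Bur}, valid for $k\ge1$ and $Z_l\ge0$:
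\begin{align*}
\E\Big|\sum_l\xi_l\Big|^{2k}&\le C_k\,\E\Big(\sum_l\E[|\xi_l|^2\mid\mathcal F_{l-1}]\Big)^k+C_k\,\E\max_l|\xi_l|^{2k},\\
\E\Big(\sum_l\E[Z_l\mid\mathcal F_{l-1}]\Big)^k&\le C_k\,\E\Big(\sum_lZ_l\Big)^k.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:sym}
Let $j\in T$. Suppose that, in every ensemble, each derivative $\partial_{jb}^sX$ is $\Op(1)$ uniformly over $|H_{jb}|\le1/q$. For every fixed $s_0\ge3$,
\[
\E_TX=\E_T^{\rm sym}X+\sum_{b:\ jb\ \rm free}\ \sum_{3\le s\le s_0,\ s\ \rm odd}c_{b,s}\,\E_T^{b}\,\partial_{jb}^sX+\Op(q^{1-s_0}),\qquad|c_{b,s}|\le\frac{q^{2-s}}N .
\]
Here $\E_T^{\rm sym}$ and $\E_T^b$ refer to ensembles that differ from the given one only in row and column $j$. In the first, all entries of that row have symmetric laws. The second has one additional pinned entry, namely $jb$.
\end{lemma}

\begin{proof}
Give the free entries of row $j$ independent uniform signs, one at a time. At the step for $H_{jb}$, expand $X$ to order $s_0$ around $H_{jb}=0$. The first moment and the even moments are unchanged, and the other odd moments become zero. Finally, $\E|h|^s\le q^{2-s}/N$ for $s\ge2$.
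\end{proof}

\section{Proof of Lemma \ref{lem:local}}

We prove the lemma for every ensemble.

\subsection{Entrywise bound}

We claim that $G=\mu I+\Op(\nu)$ for $|E|\le4$ and $\eta\le\im z\le1$. We prove this together for $H$ and all its minors with boundedly many deleted nodes, decreasing $\im z$ by a factor of at most $N^{\varepsilon/20}$ at a time.

The Ward identity $\sum_y|G_{xy}|^2=\im G_{xx}/\im z$ implies that $\im z\cdot\max|G_{xy}|$ is nondecreasing in $\im z$. So the previous step, or the trivial bound at $\im z=1$, shows that all resolvent entries are $\Op(N^{\varepsilon/20})$.

Let $G^{(x)}$ be the resolvent with node $x$ deleted, let $h_x$ be the corresponding column of $H$, and let $g=m^{-1}\tr G$. Schur's formula gives
\[
G_{xx}(z+h_x^\top G^{(x)}h_x)=-1,\qquad G_{xy}=-G_{xx}(h_x^\top G^{(x)})_y\quad(y\ne x).
\]
Deleting a node changes the trace by $O(1/\eta)$. In the bipartite case, the traces over the two sides differ by the difference of their sizes divided by $-z$. Hence \eqref{eq:LD} and the Ward identity give
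\[
G_{xx}(z+g)+1\prec\nu^2,\qquad G_{xy}\prec\nu^2\quad(y\ne x).
\]
Averaging over $x$ yields $(g-\mu)(g-1/\mu)\prec\nu^2$. At $\im z=1$ we have $|g-1/\mu|\ge1$. The distance $|z^2-4|^{1/2}$ between the two roots decreases as $\im z$ decreases. By continuity, $g$ stays near $\mu$ until the roots are within $\Op(\nu)$ of each other. Thus $g-\mu\prec\nu$ throughout, and the claim follows.

\subsection{Monomials with odd nodes}

Let $\Phi$ be a product of boundedly many entries of $G$ and $\bar G$, possibly at different values of $E$. Suppose that it has $n$ off-diagonal factors, and that $k$ nodes occur an odd number of times. We claim that
\begin{equation}\label{eq:mom}
|\E\Phi|\le N^{o(1)}B(\Phi),\qquad B(\Phi)=(N\sqrt q)^{-k/2}\nu^n .
\end{equation}
Let $b_k$ be the infimum of those $b\ge0$ for which $\E\Phi=O(N^bB(\Phi))$ for all such $\Phi$ and all ensembles. The implied constant may depend on the degree and on the number of pinned entries. The entrywise bound gives $b_0=0$ and $b_k\le k$.

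For $k\ge2$, apply Lemma \ref{lem:sym} with $T=V$, an odd node $j$ and a large $s_0$. Its hypothesis holds by the resolvent identity. Flipping the signs of row and column $j$ changes the sign of $\Phi$, so $\E^{\rm sym}\Phi=0$. Every monomial in $\partial_{jb}^s\Phi$ has at least $n-s$ off-diagonal factors. Since $\nu\ge q^{-1/6}$, we have $q^{2-s}\nu^{-s}\le q^{-1/2}$ for $s\ge3$.

If the node $b$ is not odd, these monomials still have $k$ odd nodes, and the sum over $b$ gains the factor $q^{-1/2}$. For the at most $k$ odd nodes $b$, they have $k-2$ odd nodes, and the factor $N^{-1}q^{-1/2}$ makes up for the change in $B$. Hence $b_k\le\max\{b_k-\tau/4,\ b_{k-2}\}$. As $k$ is always even, induction gives $b_k=0$.

\subsection{Isotropic and integrated bounds}

The entrywise bound gives $\sum_xa_xb_xG_{xx}=\mu a^\top b+\Op(\nu)$. Expand $\E|\sum_{x\ne y}a_xb_yG_{xy}|^{2n}$ according to which indices coincide. Summing the absolute coefficients over an index gives at most $\sqrt m$ if that index occurs once, and at most $1$ otherwise. An index that occurs once is odd. So \eqref{eq:mom} bounds the moment by $N^{o(1)}\nu^{2n}$, which proves the isotropic bound.

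Write $|G|=|H-z|^{-1}$. We have $\|\int|G|\,\|\le C\log N$, which gives the first bound in \eqref{eq:L2}. A dyadic decomposition gives
\[
a^\top|G|a\le C+C\sum_{k\ge0:\ 2^k\eta\le1}\im a^\top G(E+\mathrm i2^k\eta)a\prec1,
\]
since the preceding proofs apply for all $\eta\le\im z\le1$. Integrating the inequality $|a^\top Gy|^2\le(a^\top|G|a)(y^*|G|y)$ proves the third bound. The second is its dual. \qed

\section{Proof of Lemma \ref{lem:perron}}

For fixed $k$, we have
\begin{equation}\label{eq:walk}
H^k\one_{V_s}\prec1,\qquad H\zeta^2\prec1 .
\end{equation}
Indeed, an even moment of a coordinate is a sum over maps of a fixed rooted tree into $V$, with the root prescribed. In a nonzero term, each pair in the image is used at least twice and contributes at most $1/N$. The image is connected, so it has at least as many pairs as non-root nodes. The moment is therefore $O(1)$. This argument applies in every ensemble.

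Consider the polynomials $\ip\zeta\one$, $\sum_{x\in V_s}\zeta_x^2$, $\ip\zeta{H\zeta}$, $\|H\zeta\|^2$ and $\ip\zeta{H\zeta^2}$. By \eqref{eq:walk} and $\|H\|\le3$, their derivatives of all positive orders in any single entry are $\Op(1)$. By Lemma \ref{lem:mart} with $T=V$, each is within $\Op(\sqrt N)$ of its mean. The first two means are $0$ and $N+O(1)$. The others are
\begin{equation}\label{eq:means}
\begin{gathered}
\E\ip\zeta{H\zeta}=\frac m\theta(1+O(p)),\qquad \E\|H\zeta\|^2=2m+O(m/q^2),\\
\E\ip\zeta{H\zeta^2}=m+O(m/q^2).
\end{gathered}
\end{equation}
To see this, note that for an admissible pair $xy$,
\[
\E H_{xy}\zeta_x\zeta_y=\E h^3=\frac{1-2p}{Nq},\qquad \E H_{xy}\zeta_x\zeta_y^2=\E h^4+\frac{1+O(1/N)}N .
\]
For $\|H\zeta\|^2=\one^\top H^4\one$, the main terms come from the walks $xyxy'x$ and $xyx'yx$.

Let $\bar\zeta=\ip\zeta\one/m\prec N^{-1/2}$. Then $A\one=\bar d\one+q(\zeta-\bar\zeta\one)$ and $\bar d=d+q\bar\zeta+O(p)$. Hence $A\one/\bar d=\one+\zeta/\theta+\Op(N^{-1/2}\theta^{-1})$, which implies \eqref{eq:w}.

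Let $P=I-UU^\top$. The eigenvalue equation gives $Pv=PHv/\lambda$, so $\|Pv\|=O(\sqrt m/\theta)$. The restriction of $v$ to each side has squared norm $N$; for $\mathbb B$ this follows from $v\perp\Sigma v$. So the mean of $v$ on each side is $1+O(\theta^{-2})$. Next,
\[
(\lambda-\theta)\ip\one v=\ip\zeta v\prec\sqrt m+m/\theta,
\]
so $\lambda/\theta=1+\Op(\theta^{-2})$. Now write $v=\frac\theta\lambda\sum_{k\ge0}(H/\lambda)^kU\sigma U^\top v$. Bound a large fixed number of terms by \eqref{eq:walk}, and the tail by $\|H\|\le3$. This gives $v=\one+\zeta/\theta+\Op(\theta^{-2})$.

Each side has average degree $\bar d$, so $U^\top Aw=0$. Thus $U^\top Mw$ equals $0$ for $\mathbb B$ and $(p/q)U^\top w$ for $\mathbb G$. Since $\ip\one w\prec m\theta^{-2}$,
\[
\lambda^2\ip vw=\ip{PHv}{Hw}+\Op(pm\theta^{-2}).
\]
The means of $\zeta$ and $H\zeta$ on each side are $\Op(N^{-1/2})$ and $1+\Op(N^{-1/2})$. Consequently,
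\begin{align*}
\|PHv-\zeta-\theta^{-1}(H\zeta-\one)\|&\prec1+\sqrt m\,\theta^{-2},\\
\|Hw-\theta^{-1}H\zeta+\theta^{-2}H\zeta^2\|&\prec\theta^{-1}+\sqrt m\,\theta^{-3}.
\end{align*}
Multiplying out,
\[
\lambda^2\ip vw=\frac{\ip\zeta{H\zeta}}\theta+\frac{\|H\zeta\|^2-\|\zeta\|^2-\ip\zeta{H\zeta^2}}{\theta^2}+\frac m{\theta^2}\Op(q^{-1}+\sqrt p).
\]
By \eqref{eq:means}, the main terms add up to $(1+2-1-1)m/\theta^2$, as required.

Finally, for $\mathbb B$, the side means of $v$ give $\ip{v_-}\one\prec m\theta^{-2}$. Also $-\lambda\ip{v_-}w=\ip{Pv_-}{Hw}\prec m\theta^{-2}$. \qed

\section{Proof of Lemma \ref{lem:square}}

For a deterministic real unit vector $a$ and any side $V_s$,
\begin{equation}\label{eq:side}
\frac{m\eta}N\sum_{l\in V_s}|(Ga)_l|^2=\im\mu+\Op(\nu+\eta/|z|).
\end{equation}
For $\mathbb G$, this is the Ward identity together with Lemma \ref{lem:local}. For $\mathbb B$ we must also compare the two sides. From $\Sigma H\Sigma=-H$ we get $G^*\Sigma G=-\Sigma\,(G(z)-G(-\bar z))/(2E)$. So $a^\top G^*\Sigma Ga\prec\min\{|E|^{-1},\eta^{-1}\}$, and \eqref{eq:side} follows.

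(i) Let $a$ be a deterministic unit vector in the range of $U$. Put
\[
\psi=G^{(x)}a=Ga-\frac{(Ga)_x}{G_{xx}}Ge_x .
\]
This vector is independent of the column $h_x$, and $(Ga)_x=G_{xx}(a_x-h_x^\top\psi)$. Since $(Ga)_x\prec\nu$, we have $\|\psi-Ga\|\prec\nu\eta^{-1/2}$. So \eqref{eq:side} holds with $\psi$ in place of $Ga$.

By \eqref{eq:L2}, every row of $B=\int\Theta\psi\psi^*$ has norm $\Op(1)$. Thus \eqref{eq:LD} and \eqref{eq:side} give
\[
m\eta\int\Theta|h_x^\top\psi|^2=m\eta\,h_x^\top Bh_x=\int\Theta\im\mu+\Op(\nu+N^\varepsilon/q).
\]
Now use $G_{xx}=\mu+\Op(\nu)$ and $|a_x|\le N^{-1/2}$, and control the errors by the case $\Theta=1$. We obtain
\[
m\eta\int\Theta|(Ga)_x|^2=\int\Theta|\mu|^2\im\mu+\Op(\nu).
\]
The claim follows from $\theta RU=GUW\sigma$ and $W=\mu^{-1}I+\Op(\nu)$.

(ii) Write
\[
Z=\int|K_{12}|^2=N^{-2}\sum_{x,x'\in V_1}\sum_{y,y'\in V_2}\Gamma_{xyx'y'},\qquad \Gamma_{xyx'y'}=\int G_{xy}\bar G_{x'y'} .
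\]
Let $Z_0$ collect the terms with $(x,y)=(x',y')$. By \eqref{eq:side}, $m\eta Z_0=\pi+\Op(\nu)$. Expand $\E(Z-Z_0)^2$ as $N^{-4}$ times a sum over two quadruples.

There are $O(N^{4+\ell/2})$ terms in which exactly $\ell$ nodes occur once. Those with an odd node have at least $\max\{\ell,2\}$ odd nodes. By \eqref{eq:mom}, they contribute at most $N^{o(1)}q^{-1/2}$.

In the remaining terms, the two quadruples have the same odd set. We bound their product by the sum of the squared moduli, and use $\sum_{y'}|\Gamma_{xyx'y'}|^2\prec1$ from \eqref{eq:L2}. A quadruple with $x\ne x'$ and $y\ne y'$ has four partners, and the squared moduli of these quadruples sum to $\Op(N^3)$. A quadruple with $x=x'$ has $2N$ partners, and the corresponding sum is $\Op(N^2)$. The case $y=y'$ is symmetric. So the remaining terms contribute at most $N^{-1+o(1)}$.

Thus $\E(Z-Z_0)^2=o(N^{-2\varepsilon})$, and $Z\ge cN^{-\varepsilon}$ with high probability. The claim follows from $W_{12}=-(K_{12}+1/\theta)/(\mu^2+\Op(\nu))$. \qed

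\section{Proof of Proposition \ref{prop:cancel}}

\subsection{Two estimates for observables}

We work in an arbitrary ensemble, and $T$ denotes a set of bounded size. Every observable is $\Op(1)$. By the resolvent identity, this remains true uniformly when one entry is reset to any value in $[-1/q,1/q]$.

Let $\chi_k^T$ be computed after setting the rows and columns in $T$ to zero. Then $\|\chi_k-\chi_k^T\|\prec N^{-1/2}$, because $\zeta\prec1$ and $\|He_a\|\le3$. By \eqref{eq:L2}, replacing $\chi_k$ by $\chi_k^T$ changes any observable by $\Op(N^{-1/2})$. We make this replacement when applying Lemmas \ref{lem:mart} and \ref{lem:sym}, so that $\partial_{ab}$ is a true derivative, and we undo it afterwards.

\emph{Fluctuation.} Let $\Lambda$ be deterministic. Suppose that $q^{-\max\{1,s-1\}}\partial_{ab}^sX\prec\Lambda$ for each fixed $s\ge1$ and all free pairs $ab$ that meet $T$. Then
\begin{equation}\label{eq:fluct}
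X-\E_TX\prec\Lambda+N^{-1/2}.
\end{equation}
To prove this, we may assume $\Lambda\ge N^{-1/2}$. Up to conjugation, each term of $\partial_{ab}X$ has the form $\int\Theta(Gy)_b$, where $\Theta$ and $y$ do not depend on $b$. Either $y=\chi_k$ and $\|\Theta\|_\infty\prec1$, or $y$ is a deterministic unit vector and $\|\Theta\|_{L^2}\prec1$. In both cases \eqref{eq:L2} applies, and
\[
\sum_b|\partial_{ab}X|^2\prec1 .
\]
This is where the integration over $E$ is used. Taylor expansion to a high fixed order shows that the quantities $D_l$ of Lemma \ref{lem:mart} are $\Op(q\Lambda)$. Only $O(N)$ pairs meet $T$, so that lemma gives \eqref{eq:fluct}.

\emph{Mean.} If $j\in T\cap\odd(X)$, then for a large fixed $s_0$,
\begin{equation}\label{eq:mean}
\E_TX=\sum_{b:\ jb\ \rm free}\ \sum_{3\le s\le s_0,\ s\ \rm odd}c_{b,s}\,\E_T^b\,\partial_{jb}^sX+\Op(N^{-1/2}).
\end{equation}
Indeed, flipping the signs of row and column $j$ of $H$ and of row $j$ of $U$ changes the sign of $X$, because $\chi_k^T$ vanishes at $j$. Flipping row $j$ of $U$ alone changes each atom by $\Op(N^{-1/2})$, and each special atom by the same amount in $L^2$. So $\E_T^{\rm sym}X\prec N^{-1/2}$, and Lemma \ref{lem:sym} gives \eqref{eq:mean}.

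\subsection{Iteration}

Steps 1--3 hold in every ensemble.

\emph{Step 1.} Take $T=\{j\}$ with $j\in\odd(X)$, and insert the bound $\Op(1)$ for all derivatives into \eqref{eq:fluct} and \eqref{eq:mean}. This gives
\begin{equation}\label{eq:s1}
X\prec q^{-1}\qquad\text{whenever }\odd(X)\ne\emptyset .
\end{equation}
Derivatives preserve the parity of $|\odd(X)|$. So a bound $\Lambda$ for all observables with $|\odd(X)|$ odd improves in the same way to $\Lambda/q+N^{-1/2}$. Finitely many iterations prove (i).

\emph{Step 2.} Let $\odd(X)=\{i,j\}$ and $j\in T$. In \eqref{eq:mean}, the derivatives with $b\ne i$ have the odd node $i$, and the terms with $b=i$ are $\Op(1/N)$. Hence
\begin{equation}\label{eq:s2}
\E_TX\prec N^{-1/2}+q^{-2}.
\end{equation}
If the pair $ij$ is not free, then all free derivatives $\partial_{jb}^sX$ satisfy \eqref{eq:s1}. In that case \eqref{eq:fluct} with $T=\{j\}$ gives
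\begin{equation}\label{eq:s3}
X\prec N^{-1/2}+q^{-2}.
\end{equation}

\emph{Step 3.} Suppose that $\odd(X)=\{i,j\}$, that $ij$ is not free, and that $\partial_{il}\partial_{jl}X\prec\kappa$ for $l\notin\{i,j\}$ in the given ensemble. We claim that
\begin{equation}\label{eq:s4}
X\prec N^{-1/2}+q^{-3}+\kappa q^{-2}.
\end{equation}
For a free pair $jl$, the observable $Z=\partial_{jl}X$ has odd set $\{i,l\}$. Its derivative $\partial_{ib}^sZ$ satisfies \eqref{eq:s1} unless $b=l$ and $s$ is odd. In that case the derivative is $\Op(\kappa)$ for $s=1$ and $\Op(1)$ for $s\ge3$. So \eqref{eq:fluct} and \eqref{eq:s2} with $T=\{i\}$ give the first of the bounds
\[
\partial_{jl}X\prec N^{-1/2}+q^{-2}+\kappa/q,\qquad \partial_{jl}^2X\prec N^{-1/2}+q^{-2},\qquad \partial_{jl}^sX\prec q^{-1}\quad(s\ge3).
\]
The other two are \eqref{eq:s3} and \eqref{eq:s1}. The same bounds hold for $\partial_{il}^sX$. By \eqref{eq:fluct} with $T=\{i,j\}$, the fluctuation $X-\E_TX$ obeys \eqref{eq:s4}.

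For the mean, use \eqref{eq:mean}. Every derivative there has odd set $\{i,b\}$, and $i\in T$. So \eqref{eq:s2} applies to it, and $\E_TX\prec N^{-1/2}+q^{-3}$. This proves \eqref{eq:s4}.

\emph{Step 4.} Return to the original matrix $H$ and a two-point family. Let $X_{ij}^0$ be the value of $X_{ij}$ when $H_{ij}$ is set to zero. It is an observable of an ensemble in which $ij$ is not free, so it satisfies \eqref{eq:s3}. Setting one entry to zero changes any observable by $\Op(q^{-1})$. Under the hypothesis of (iii), $X^0_{ij}$ therefore satisfies \eqref{eq:s4} with $\kappa+q^{-1}$ in place of $\kappa$. By Taylor expansion,
\begin{equation}\label{eq:unpin}
X_{ij}=X_{ij}^0+H_{ij}\,\partial_{ij}X_{ij}+\Op(H_{ij}^2+N^{-1/2}).
\end{equation}
If $A_{ij}=0$, then $|H_{ij}|\le p/q\le N^{-1/2}$. This proves (iii), and also (ii) for non-edges.

If $A_{ij}=1$, then $H_{ij}=(1-p)/q$. Fix one admissible pair $ab$ and let $T=\{i,j,a,b\}$. Some side-preserving permutation of $T$ maps $\{i,j\}$ to $\{a,b\}$. It fixes $U$, and it preserves the law of $H$ given the entries that do not meet $T$. Hence $\E_T\partial_{ij}X_{ij}=\E_T\partial_{ab}X_{ab}$. By \eqref{eq:fluct} with $\Lambda=q^{-1}$,
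\[
\partial_{ij}X_{ij}-\partial_{ab}X_{ab}\prec q^{-1}.
\]
So \eqref{eq:unpin} proves (ii) for edges, with $r=\frac{1-p}q\,\partial_{ab}X_{ab}$. \qed

\end{document}
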